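# Two-Layer Convolutional Autoencoders Trained on Contaminated Data Provably Detect Seen Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder with enough capacity is expected to learn every anomaly in its training set sooner or later. Accordingly, the existing analysis of ordinary training on contaminated data guarantees detection only during an early-stopping window.

We show that the max-pooled autoencoder of Chen & Liu (2026) needs no early stopping, and we determine exactly how much contamination it tolerates. Suppose that every image contains the same $m$ normal features and that a fraction $\beta$ of the images also contain anomalous patches. With the ReLU activation and any $\beta<1/2$, gradient descent from small random initialization learns all normal features and never reconstructs an anomalous patch, even with exponentially many kernels. With the quadratically smoothed ReLU and $m^\gamma$ kernels, the threshold becomes $1-\sqrt{\gamma}/2$. Both thresholds are sharp: above them, a single repeated defect is learned.

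## 1 Introduction

Reconstruction-based anomaly detection (RBAD) flags the inputs that an autoencoder reconstructs poorly. Chen & Liu (2026) study RBAD for a two-layer convolutional autoencoder with max pooling, trained on normal data. Real training sets, however, contain unlabeled defects. A model that reaches zero training loss reconstructs these too, and then cannot detect them (Costa et al., 2026). The usual remedies are to change the objective (Zhou & Paffenroth, 2017) or to stop early (Kim & Kim, 2026).

Max pooling suggests another possibility. A pooled kernel selects one patch in every image, including the images that lack the patch it responds to most. This leads to three questions.

- ($Q_1$) *What does a kernel learn from the images that lack its preferred patch?*
- ($Q_2$) *How often can an anomaly occur in training before gradient descent, run forever, learns it?*
- ($Q_3$) *What does the resulting network output on anomalous images?*

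**Setup.** We use the patch model and the tied-weight, max-pooled network of Chen & Liu, with a growing number $m$ of normal features. The activation is a ReLU smoothed to order $q\ge1$. Thus $q=1$ is the ReLU, and $q=2$ is their choice. Training is plain gradient descent on the squared loss.

**Theoretical Analysis.** A kernel that prefers an anomaly of frequency $\beta$ reinforces that preference on a fraction $\beta$ of the images. On all other images it reinforces its best normal feature. If the normal feature overtakes the anomaly, pooling hides the anomaly from that kernel. We show that the reversal is permanent, and that at width $m^\gamma$ it happens to all kernels when $\beta$ is below

$$\beta^*(q,\gamma)=1-\tfrac12\,\gamma^{(q-1)/2}. \tag{1}$$

Borrowing a term from robust statistics (Donoho & Huber, 1983), we call $\beta^*$ the *breakdown point* for our contamination model.

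**Contribution Statement.**

1. Below $\beta^*$, the network learns every normal feature and reconstructs no anomalous training patch at any iteration (Theorem 1). Its limit erases anomalous patches, whether seen or unseen (Theorem 3). To our knowledge, this is the first guarantee for ordinary training of an over-parameterized autoencoder on contaminated data that holds for unlimited training time.
2. Above $\beta^*$, one repeated defect is learned (Theorem 2). For $q=2$, the width threshold for learning a defect of frequency $\beta<1/2$ is therefore $m^{4(1-\beta)^2+o(1)}$, although $m+1$ kernels can represent it.
3. Even when every training image contains rare features, the network can learn none of them (Corollary 3.1). This limits the cone set picture of Chen & Liu, in which all features of nonzero frequency are learned.

Section 2 gives the setting and Section 3 the results. Related works, limitations, notation and proofs are in Appendices A–D.

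## 2 Problem Setup

An image is an array $z=(x_1,\dots,x_P)$ of patches in $\mathbb R^d$. The *normal features* $v_1,\dots,v_m$ are orthonormal, with $m<d$. The network has $C$ kernels. All limits are taken as $m\to\infty$, and "with high probability" (w.h.p.) refers to the initialization.

### 2.1 Data Distribution

The training set is a finitely supported distribution on images, such as an empirical distribution. It is independent of the initialization, and $\mathbb E$ denotes the average over it.

**Assumption 2.1 (Contaminated data model).** There is a finite nonempty set $\mathcal X$ of nonzero *anomalous patches*, each of norm at most 1, such that:

1. every training image contains each normal feature exactly once, in any position, and its other patches belong to $\mathcal X\cup\{0\}$;
2. the coherence $\mu=\max_{x\in\mathcal X,\,l\in[m]}|\langle x,v_l\rangle|$ satisfies $\mu^2\log(C|\mathcal X|)\to0$.

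The *contamination rate* is the fraction of images that have a patch in $\mathcal X$. We write $z^\circ$ for $z$ with all patches other than the normal features set to zero.

Anomalous patches may repeat and may be arbitrarily correlated with one another. Both kinds of patch considered by Chen & Liu are allowed. Auxiliary features have $\mu=0$. Uniformly random unit vectors satisfy the second condition, with probability tending to one, when $C$ and $|\mathcal X|$ are polynomial in $m$.

### 2.2 Network Structure

Fix $q\ge1$ and $c_0\in(0,1]$. As in Allen-Zhu & Li (2023), let

$$\sigma(s)=\begin{cases}0,&s\le0,\\ s^q/(qc_0^{q-1}),&0<s\le c_0,\\ s-(1-1/q)c_0,&s>c_0.\end{cases}$$

For $q=2$ this is the activation of Chen & Liu, with the linear piece shifted to make it continuous. Kernel $w_j\in\mathbb R^d$ *selects* one patch maximizing $\langle w_j,x_i\rangle$, with ties broken arbitrarily. The output $\phi(z;w)$ has patches

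$$\hat x_i=\sum_{j\text{ selects }i}\sigma(\langle w_j,x_i\rangle)\,w_j .$$

### 2.3 Training Paradigm

We run gradient descent on $\frac12\mathbb E\|\phi(z;w)-z\|^2$ with a constant step $0<\eta\le 1/(20(q+1)^2)$. As in backpropagation, the selections are held fixed when differentiating, and $\sigma'(0)=0$.

The kernels start independently from $\mathcal N(0,\alpha^2I)$, where $0<\alpha\le(Cd)^{-K}$. Here $K$ is a sufficiently large constant depending only on $q,c_0,\eta$ and the constants $\beta,\gamma$ in the statements below.

## 3 Theoretical Analysis

### 3.1 Training Phase

Put $\psi(s)=s\sigma(s)$. Differentiating the loss gives the following rule.

**Proposition 3.1.** *Let $x$ be the patch that kernel $j$ selects in an image, $\hat x$ its reconstruction, and $h=\langle w_j,x\rangle$. The next iterate is*

$$w_j^+=w_j+\eta\,\mathbb E\big[\psi'(h)x-\sigma(h)\hat x-\sigma'(h)\langle\hat x,w_j\rangle x\big]. \tag{2}$$

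Every image contributes to (2). The analysis of Chen & Liu sets to zero the contribution of images that lack the kernel's feature (between their equations E.39 and E.40). That contribution drives our results.

**Theorem 1 (Below the breakdown point).** *Let Assumption 2.1 hold with contamination rate at most $\beta$, and let $C\ge2m\log m$. Suppose that either*

- *(a) $q=1$, $C\le1.9^m$ and $\beta<1/2$; or*
- *(b) $q>1$, $C|\mathcal X|\le m^\gamma$ for some $\gamma>1$, and $\beta<\beta^*(q,\gamma)$.*

*Then w.h.p. there is a surjection $l:[C]\to[m]$ with the following properties.*

1. *At every step $t\ge0$, kernel $j$ is within $(Cd)^{O(1)}\alpha$ of the ray through $v_{l(j)}$, and the reconstruction of every anomalous training patch has norm at most $\alpha$.*
2. *From step $(Cd)^{O(1)}\alpha^{1-q}$ onward, kernel $j$ selects $v_{l(j)}$ in every training image.*
3. *The weights converge to a limit $w^*$. For every training image $z$ and every $\delta\in(0,1)$,*
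$$\|\phi(z;w^t)-z^\circ\|\le\delta\qquad\text{for all }t\ge(Cd)^{O(1)}\Big(\alpha^{1-q}+\log\frac1{\alpha\delta}\Big).$$

The $O(1)$ exponents do not depend on $K$. The next theorem shows that neither threshold can be raised.

**Theorem 2 (Above the breakdown point).** *Let Assumption 2.1 hold with $\mathcal X=\{v_0\}$, where $v_0$ is a unit vector orthogonal to the normal features. Let $v_0$ occur once in a fraction $\beta\in(0,1)$ of the images and be absent from the rest. Suppose that either*

- *(a) $q=1$, $2m\log m\le C\le1.9^m$ and $\beta>1/2$; or*
- *(b) $q>1$, $C=\lfloor m^\gamma\rfloor$ for some $\gamma>1$, and $\beta>\beta^*(q,\gamma)$.*

*Then w.h.p., at some step $t\le(Cd)^{O(1)}(\alpha^{1-q}+\log(1/\alpha))$, every training image satisfies $\|\phi(z;w^t)-z\|\le2/(Cd)$.*

**Remark 3.1 (Overtaking Intuition).** Consider a small kernel whose response $b$ to the anomaly exceeds its best normal response $a$. Up to a common factor, (2) reads
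$$\dot b=\beta b^q,\qquad \dot a=(1-\beta)a^q.$$
For $q=1$, the normal response catches up when $\beta<1/2$.

For $q>1$, the gap $a^{1-q}-b^{1-q}$ closes at speed $1-2\beta$, but only until another kernel has learned that normal feature. Put $\chi=(q-1)/2$. The most dangerous kernel starts with $b\approx\alpha\sqrt{2\gamma\log m}$ and $a\approx\alpha\sqrt{2\log m}$. In suitable units its gap is $1-\gamma^{-\chi}$, and the time available is $\gamma^{-\chi}$. Comparing the two gives (1).

The proof only needs each kernel to select anomalies rarely. This can hold even if no training image is clean.

**Corollary 3.1.** *Let $q\in\{1,2\}$, $d\le2m$ and $2m\log m\le C\le m^2$. Let Assumption 2.1 hold, where $\mathcal X=\{v_{m+1},\dots,v_d\}$ completes the normal features to an orthonormal basis. If each element of $\mathcal X$ occurs in at most a fraction $1/(30\log_2m)$ of the images, then the conclusions of Theorem 1 hold, whatever the contamination rate.*

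If no feature repeats within an image, $d$ kernels aligned with this basis attain zero loss. The features are therefore ignored because of the training dynamics, and the network has ample capacity to learn them.

Small noise on the normal patches leaves the conclusion intact for a long time.

**Proposition 3.2.** *In Theorem 1, perturb each normal patch of each image by an arbitrary vector of norm at most $\nu\le\alpha$. Then w.h.p. $\|\phi(z;w^t)-z^\circ\|\le\sqrt\alpha$ for every training image whenever*
$$(Cd)^{O(1)}\big(\alpha^{1-q}+\log(1/\alpha)\big)\le t\le\alpha/\nu .$$

### 3.2 Reconstruction Phase

Call a patch $x$ *foreign* if $\|x\|\le1$ and $\max_l\langle x,v_l\rangle\le0.99$. It need not have appeared in training.

**Theorem 3.** *On the event of Theorem 1, the following hold simultaneously for all test images $z$.*

1. *If $z$ consists of each normal feature once and any number of foreign patches, then $\|\phi(z;w^*)-z^\circ\|\le\alpha$.*
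2. *If $z$ is obtained from such an image by replacing $v_l$ with a foreign patch $x$, then $\|\phi(z;w^*)-z\|\ge\operatorname{dist}(x,\mathbb Rv_l)-\sqrt\alpha$.*

In the first case, the residual $z-\phi(z;w^*)$ recovers both the positions and the contents of the anomalies.

## 4 Conclusion

- ($A_1$) *A kernel trains on its runner-up when its preferred patch is absent. A runner-up that is present in every image can capture the kernel permanently.*
- ($A_2$) *The tolerated frequency is $1/2$ for the ReLU, and $1-\frac12\gamma^{(q-1)/2}$ at width $m^\gamma$ for the smoothed ReLU.*
- ($A_3$) *Below this frequency, the limiting network keeps the normal patches and erases the inserted anomalies.*

## A Related Works

### A.1 RBAD with contaminated data

The closest guarantee is that of Kim & Kim (2026). For clustered data and a fixed decoder, they prove that inliers have smaller loss than well-separated outliers during an interval of iterations. Our data model is different. Within it, we train the tied encoder and decoder, cover all iterations, identify the limit, and obtain a sharp contamination threshold.

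Bouman & Heskes (2025) exhibit autoencoders that reconstruct anomalies accurately. Costa et al. (2026) show that zero loss destroys detection on the training support, and they add a regularizer. Theorem 1 shows that pooling can keep gradient descent away from such minimizers.

### A.2 Feature learning

Our pooling rule is the spatial winner-take-all rule of Makhzani & Frey (2015), which Tran & Hogg (2017) applied to anomaly detection. Brutzkus & Globerson (2020) track pooled filters on orthogonal patterns in classification. Tachet et al. (2018) show that frequent features can starve rare ones by removing the classification loss. In our setting, the loss on the rare feature stays large while its gradient vanishes.

We use two established ideas. Neurons decouple at small initialization (Maennel et al., 2018), and power-law growth favors the largest initial coordinate (Allen-Zhu & Li, 2023).

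## B Limitations

The breakdown point concerns bounded, incoherent patches inserted independently of the initialization. As in Chen & Liu, each normal feature must occur in every training image, so anomalies that replace a normal feature are covered only at test time.

We take $m\to\infty$, use a constant step and allow blank patches. Their analysis is written for two normal features and decaying steps.

The guarantee for unlimited time needs noiseless normal patches. Theorem 2 exhibits an iterate at which detection fails, and does not describe later iterates. The exponent $K$ is not optimized, and we report no experiments.

## C Terms and Notations

Let $\Lambda=Cd$. We write $X\lesssim Y$ if $X\le\Lambda^kY$, where $k$ depends only on $q,c_0,\eta,\beta,\gamma$. The symbol $O^*(Y)$ denotes a quantity of norm $\lesssim Y$.

A quantity is *negligible*, written $\mathrm{neg}$, if it is $O^*(\alpha^c)$ for some $c>0$ depending on the same constants. Since $K$ is chosen last, negligible quantities are smaller than any prescribed power of $1/\Lambda$. Also, $\mathrm{neg}\cdot\log(1/\alpha)$ is negligible. A superscript $+$ denotes the next iterate.

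**Activation.** The function $\sigma'$ is nondecreasing and at most 1. For $s>0$,

$$\sigma\le s,\qquad s\sigma'\le q\sigma,\qquad \max(\sigma,s\sigma')\le\psi'\le(q+1)\sigma,\qquad\sigma^2\le\psi .$$

On $(0,c_0]$ we have $s\sigma'=q\sigma$ and $\psi'(s)=\lambda s^q$, where $\lambda=(q+1)/(qc_0^{q-1})$. Moreover, $\psi(s)\le2$ implies $s\le2$.

**Unit patches.** For a unit patch $x$, write $\hat x=yx+e$ with $e\perp x$. The bracket in (2) becomes

$$\psi'(h)(1-y)x-\sigma(h)e-\sigma'(h)\langle e,w_j\rangle x. \tag{C.1}$$

**Growth bound.** Suppose that $s^+\ge s+\eta p\psi'(s)$ with $p\gtrsim1$. Summing the doubling times shows that $s$ grows from $s_0\in(0,1]$ to 2 within $O^*(s_0^{1-q}+\log(2/s_0))$ steps.

**Clock and levels ($q>1$).** Define
$$\tau(s)=\frac{s^{1-q}}{(q-1)\eta\lambda},\qquad \operatorname{lev}(s)=\frac{s^2}{2\alpha^2\log m}.$$
Then $\tau$ is proportional to $\operatorname{lev}^{-\chi}$, where $\chi=(q-1)/2$. We say that $s$ moves at *rate* $p$ if $s^+=s+\eta\lambda ps^q$. For negligible $s>0$ and bounded $p$, Taylor's formula gives

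$$\tau(s^+)=\tau(s)-p+\mathrm{neg}. \tag{C.2}$$

An $\mathcal N(0,\alpha^2)$ variable is positive with level above a constant $L>0$ with probability $m^{-L-o(1)}$.

## D Complete Proofs

### D.1 Initialization and attached kernels

Let $l(j)$ maximize $\langle w_j^0,v_l\rangle$ over $l\in[m]$, and let $a_j^0$ be the maximum. Put $G_l=\{j:l(j)=l\}$. Fix an orthonormal basis extending the normal features. For Theorem 2 and Corollary 3.1, choose it to contain $\mathcal X$.

**Lemma D.1.** *W.h.p. every $G_l$ is nonempty, and every kernel satisfies*

$$\|w_j^0\|\le\alpha\Lambda,\qquad a_j^0\ge\alpha/20,\qquad\max_{x\in\mathcal X}\langle w_j^0,x\rangle\le2\alpha\sqrt{\log(C|\mathcal X|)} .$$

*Moreover, any two of its coordinates differ by at least $\alpha\Lambda^{-3}$.*

*Proof.* The five failure probabilities are at most $me^{-C/m}$, $Cd/\Lambda^2$, $C\cdot0.52^m$, $1/(C|\mathcal X|)$ and $Cd^2\Lambda^{-3}$, respectively. All tend to zero. ∎

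A kernel is *attached* to $v_l$ if it selects $v_l$ in every training image and $a_j=\langle w_j,v_l\rangle>0$. Write $w_j=a_jv_l+u_j$ and set

$$r_j=\frac{\|u_j\|}{a_j},\qquad\theta_j=\max\Big\{\frac12,\ \max_{x\ne v_l}\frac{\langle w_j,x\rangle}{a_j}\Big\},$$

where $x$ ranges over the training patches. If $a_j>0$ and $\theta_j<1$, the kernel is attached. We call it *securely attached* if also $1-\theta_j\gtrsim1$ and $r_j\lesssim1$.

Let $\bar y,\bar e$ be the averages of $y,e$ at the patch $v_l$. By (C.1), an attached kernel obeys

$$a_j^+=a_j+\eta\psi'(a_j)(1-\bar y+\xi_j),\qquad|\xi_j|\le r_j\|\bar e\|,\qquad u_j^+=u_j-\eta\sigma(a_j)\bar e. \tag{D.1}$$

**Lemma D.2 (Margin).** *Suppose that kernel $j$ is attached, $r_j\lesssim1$, and $\omega=\|\bar e\|+(\bar y-1)_+$ is negligible. Then $a_j^+\ge a_j/2$, and each of $r_j,\theta_j$ increases by at most $O^*(\omega\sigma(a_j)/a_j)$.*

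*Proof.* Put $\pi=a_j/a_j^+$. Equation (D.1) gives $0<\pi\le1+O^*(\omega\sigma(a_j)/a_j)$ and

$$\frac{w_j^+}{a_j^+}=v_l+\min(\pi,1)\frac{u_j}{a_j}+O^*\Big(\frac{\omega\sigma(a_j)}{a_j}\Big).$$

The first two terms form a convex combination of $v_l$ and $w_j/a_j$. The claim follows because $\langle v_l,x\rangle\le\mu\le1/2$ for every other training patch. ∎

**Lemma D.3 (Saturation).** *Let at most $C$ positive numbers evolve by $a_j^+=a_j+\eta\psi'(a_j)(1-Y+\xi_j)$, where $Y=\sum_j\psi(a_j)\le2$ and $|\xi_j|\le\xi\le1$. Then*

$$Y^+=(1-\kappa)Y+\kappa(1+\bar\xi),\qquad|\bar\xi|\le\xi,\qquad\frac\eta2\sum_j\sigma(a_j)^2\le\kappa\le1 .$$

*If $Y\gtrsim1$, then $\sum_j\sigma(a_j)^2\gtrsim1$. If $q=1$, then $\kappa\ge\eta Y/2$.*

*Proof.* The mean value theorem gives the identity with $\kappa=\eta\sum_j\psi'(\tilde a_j)\psi'(a_j)$, where $\tilde a_j$ lies between $a_j$ and $a_j^+$. Since $|a_j^+/a_j-1|\le1/(10(q+1))$ and $s\sigma'\le q\sigma$, we have $\sigma(\tilde a_j)/\sigma(a_j)\in[0.9,1.2]$. This gives the lower bound, and also $\kappa\le1.2\,\eta(q+1)^2Y\le1$. Finally, $a_j\le2$ implies that some $\sigma(a_j)\ge Y/(2C)$. ∎

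**Lemma D.4 (Trap).** *Suppose that at some step a nonempty set of kernels is securely attached to $v_l$, with $\alpha\lesssim a_j\le\|w_j\|\lesssim\alpha$. As long as no other kernel selects $v_l$:*

1. *these kernels stay attached, and $\sum_j\|u_j\|^2$ does not increase;*
2. *the reconstruction error of $v_l$ is at most $\delta$ after $O^*(\alpha^{1-q}+\log\frac1{\alpha\delta})$ steps.*

*If no other kernel ever selects $v_l$, these kernels converge.*

*Proof.* We use induction, with the hypothesis that $Y=\sum_j\psi(a_j)\le2$, that $r_j$ has grown by at most 1, and that $1-\theta_j$ has lost at most half of its starting value.

Let $U$ have columns $u_j$, and let $\mathbf s=(\sigma(a_j))_j$. In every image, $y=Y$ and $e=U\mathbf s$. By (D.1),
$$U^+=U(I-\eta\mathbf s\mathbf s^\top),\qquad\|\mathbf s\|^2\le2 .$$
Hence $\|U\|_F$ does not increase, and $\xi\lesssim\|e\|\lesssim\alpha$. Lemma D.3 gives $Y\le1+O^*(\alpha)$.

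While $Y<1/2$, we have $a_j^+-a_j\ge\eta\psi'(a_j)/3$. This period lasts $O^*(\alpha^{1-q}+\log(1/\alpha))$ steps by the growth bound. During it, telescoping gives $\sum_t\sum_j\sigma(a_j)\lesssim1$, so $\sum_t\|e\|\lesssim\alpha$.

Afterwards $Y\ge1/2$ persists, so $\kappa\gtrsim1$ and $\|\mathbf s\|^2\gtrsim1$. The identity $e^+=(1-\eta\|\mathbf s\|^2)e+U^+(\mathbf s^+-\mathbf s)$ and Lemma D.3 yield

$$\begin{aligned}\|e^+\|&\le(1-\eta\|\mathbf s\|^2)\|e\|+O^*(\alpha)\big(|1-Y|+\|e\|\big),\\|1-Y^+|&\le(1-\kappa)|1-Y|+O^*(\|e\|).\end{aligned}$$

Thus $V=\|e\|+\sqrt\alpha\,|1-Y|$ contracts by a factor $1-\Lambda^{-O(1)}$ at each step. This gives the stated rate and $\sum_t\|e\|\lesssim\sqrt\alpha$.

Summing $(Y^+-1)_+\le(1-\kappa)(Y-1)_++O^*(\|e\|)$ now gives $\sum_t\omega\lesssim\sqrt\alpha$, uniformly in the number of steps. Since $\sigma(a)\le a$, Lemma D.2 closes the induction. The increments in (D.1) are summable, so the kernels converge. ∎

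### D.2 Below the breakdown point

*Proof of Theorem 1.* Put $a_j=\langle w_j,v_{l(j)}\rangle$ and $b_j=\max_{x\in\mathcal X}\langle w_j,x\rangle_+$. We will choose times $t_l\lesssim\alpha^{1-q}$ and a number $\Theta\ge1$ with $\mu\Theta^q\to0$. We prove two statements by induction on $t$, simultaneously for all $l$.

- If $t\le t_l$, every $j\in G_l$ has $\|w_j\|\lesssim\alpha$, $a_j\ge a_j^0$ and $b_j\le\Theta a_j$. Also, $a_j$ exceeds the other normal coordinates by at least $\alpha\Lambda^{-3}$.
- If $t\ge t_l$, every kernel in $G_l$ is attached to $v_l$.

Under these statements, only kernels of $G_l$ select $v_l$. By Lemma D.4, it suffices to maintain the first statement and to obtain secure attachment at $t_l$.

Let $j\in G_l$ and $t<t_l$. The kernel selects either $v_l$ or an anomaly. All kernels selecting these patches have norm $O^*(\alpha)$, so (2) gives

$$w_j^+=w_j+\eta\lambda\,\mathbb E[h^qx]+O^*(\alpha^{q+1}). \tag{D.2}$$

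An anomaly is selected in at most a fraction $\beta$ of the images. Since $\mu b_j^q=o(a_j^q)$,

$$1-\beta-o(1)\le\frac{a_j^+-a_j}{\eta\lambda a_j^q}\le1+o(1),\qquad b_j^+\le b_j+\eta\lambda\big(\beta b_j^q+o(1)a_j^q\big). \tag{D.3}$$

The other normal coordinates change by $o(a_j^q)$. Hence $a_j$ and its lead both increase.

**Case $q=1$.** Take $\Theta=40\sqrt{\log(C|\mathcal X|)}$, which is valid initially by Lemma D.1. Since $\beta<1-\beta$, (D.3) gives
$$b_j^+/a_j^+\le\varrho\,b_j/a_j+o(1)$$
for a constant $\varrho<1$. The ratio therefore stays below $\Theta$. It starts below $20\Lambda$, so it is at most $1/2$ at a common time $t_l=O(\log\Lambda)$. Until then $\|w_j^+\|\le(1+3\eta)\|w_j\|$, so $\|w_j\|\lesssim\alpha$. The kernels are thus securely attached at $t_l$.

**Case $q>1$.** Since $\beta<\beta^*$, we can fix $\epsilon\in(0,1/2)$ such that $c_1=1-2\beta-3\epsilon\in(0,1)$ and

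$$(1+c_1)(\gamma+\epsilon)^{-\chi}\ge(1-\epsilon)^{-\chi}.$$

W.h.p., for all $j$ and all $i\ne j$ in the same group,

$$\begin{gathered}1-\epsilon\le\operatorname{lev}(a_j^0)\le\gamma+2,\qquad\operatorname{lev}(b_j^0)\le\gamma+\epsilon,\\ \operatorname{lev}(b_j^0)+\operatorname{lev}(a_i^0)\le2(\gamma+\epsilon).\end{gathered} \tag{D.4}$$

The lower bound fails with probability at most $C\exp(-m^{\epsilon-o(1)})$, and the next two bounds follow from union bounds. For the last one, $\langle w_j^0,x/\|x\|\rangle$ and $\langle w_i^0,v_{l(j)}\rangle$ are independent $\mathcal N(0,\alpha^2)$ variables. Their levels sum to more than $L$ with probability $m^{-L}$, and there are at most $m^{2\gamma}$ triples $(i,j,x)$.

Let $T_l=\min_{i\in G_l}\tau(a_i^0)$ and $B_j^0=\max(a_j^0,b_j^0)$. We claim that

$$\tau(B_j^0)+c_1T_l\ge\tau(a_j^0)\qquad\text{for }j\in G_l. \tag{D.5}$$

This is clear if $b_j^0\le a_j^0$. Otherwise, let $i$ attain $T_l$. The last bound in (D.4) now holds even if $i=j$, so convexity gives

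$$\operatorname{lev}(b_j^0)^{-\chi}+c_1\operatorname{lev}(a_i^0)^{-\chi}\ge(1-c_1)(\gamma+\epsilon)^{-\chi}+2c_1(\gamma+\epsilon)^{-\chi}\ge\operatorname{lev}(a_j^0)^{-\chi}.$$

This proves (D.5).

Set $t_l=\lfloor(1-\epsilon)T_l\rfloor$. Let the auxiliary sequence $B_j$ start at $B_j^0$ and move at rate $\beta+\epsilon/2$. By (C.2), (D.3) and (D.5), both $\tau(a_j)$ and $\tau(B_j)$ stay above $\epsilon T_l/2$ until $t_l$. By (D.4), $a_j$ and $B_j$ therefore stay within constant factors of $\alpha\sqrt{\log m}$.

It follows from (D.3) that $b_j\le B_j$, so a sufficiently large constant $\Theta$ works. Summing (D.2) gives $\|w_j\|\lesssim\alpha$. At time $t_l$,

$$\tau(B_j)-\tau(a_j)\ge-c_1T_l+\big(1-2\beta-\epsilon/2-o(1)\big)t_l\ge\epsilon T_l .$$

Since $\tau(a_j)=O(T_l)$, the ratio $b_j/a_j$ is bounded away from 1. This is secure attachment.

The induction is complete in both cases. Only kernels of norm $O^*(\alpha)$ ever select an anomaly, so its reconstruction is always $O^*(\alpha^2)$, and it is zero from step $\max_lt_l$ onward. Lemma D.4 gives the remaining assertions. ∎

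*Proof of Corollary 3.1.* The $n$ largest coordinates of $w_j^0$ all belong to $\mathcal X$ with probability at most $2^{-n}$. Hence w.h.p. each kernel has at most $3\log_2m$ such coordinates above $a_j^0$.

A coordinate that starts below $a_j^0$ is never selected during the induction above. Indeed, it moves by $O^*(\alpha^{q+1})$ per step, which is less than the increase of $a_j$. Each kernel therefore selects an anomaly in at most a fraction $0.1$ of the images.

This is the only way in which the contamination rate entered the proof. The proof thus applies with $\beta=0.1$ and $\gamma=3$, since $0.1<1-\sqrt3/2$. ∎

*Proof of Proposition 3.2.* Keep the definitions of $a_j,r_j,\theta_j,Y$ and $e=U\mathbf s$ in terms of the unperturbed features. Responses change by $O^*(\nu)a_j$, which is below all the margins used above.

Recall that $\sigma'(s)=\min(1,s/c_0)^{q-1}$ for $s>0$. A relative change of $O^*(\nu)$ in a response therefore causes the same relative change in $\sigma$ and $\sigma'$. Each kernel update acquires an additional error $O^*(\nu)\sigma(a_j)$.

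Before $t_l$, this error is absorbed in (D.2). In Lemmas D.2–D.4, it adds $O^*(\nu)$ to $\xi$, to $\omega$, and to the one-step bounds for $\|U\|_F$ and $V$. Over $\alpha/\nu$ steps we still have $\|U\|_F\lesssim\alpha$ and $\sum_t\omega\lesssim\sqrt\alpha$, so attachment persists. Finally, $\|e\|,\xi\lesssim\alpha$, and Lemma D.3 gives $|1-Y|\lesssim\alpha$ from the stated time onward. ∎

*Proof of Theorem 3.* At $w^*$ we have $\|u_j\|\lesssim\alpha$ and $\sum_{j\in G_l}\sigma(a_j)w_j=v_l$. A kernel with $a_j>100\|u_j\|$ selects its own feature whenever that feature is present, because its other responses are at most $0.99a_j+\|u_j\|<a_j$. The remaining kernels have norm $O^*(\alpha)$ and contribute $O^*(\alpha^2)$ to any output. This proves the first part.

In the second part, the reconstruction of $x$ involves only these small kernels and those of $G_l$. It is therefore within $O^*(\alpha)$ of $\mathbb Rv_l$. ∎

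### D.3 Above the breakdown point

Now let $b_j=\langle w_j,v_0\rangle$ and $a_j=\max_{l\in[m]}\langle w_j,v_l\rangle$. Call $j$ a *challenger* if $b_j^0>a_j^0$, and *loyal* otherwise. Loyal kernels start securely attached, by Lemma D.1. With probability at least $1-(m+1)e^{-C/(m+1)}$, there is a challenger and every $G_l$ contains a loyal kernel.

The *own direction* of a challenger is $v_0$, and that of a loyal kernel is $v_{l(j)}$. Let $u_j$ be the part of $w_j$ orthogonal to its own direction. Define

$$\rho^2=\sum_j\|u_j\|^2,\qquad Y_0=\sum_{\text{challengers}}\psi(b_j),\qquad Y_l=\sum_{\text{loyal }j\in G_l}\psi(a_j),$$

and put $\Delta=\max_{l\in[m]}|1-Y_l|$. In a given image, $y_k,e_k$ denote $y,e$ at the patch $v_k$, for $0\le k\le m$.

We will choose a horizon $H\lesssim\alpha^{1-q}+\log(1/\alpha)$ and a negligible $\bar\rho$, with $\bar\rho\lesssim\alpha$ if $q>1$. A step is *regular* if $\rho\le\bar\rho$, $Y_0\le2$, and all challengers have $b_j\ge-1$. For $q=1$ we also require their $b_j$ to be positive. At a regular step, challengers have norm at most 3.

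**Lemma D.5.** *If steps $0,\dots,t$ are regular and $t\le H$, then the following hold at each of them.*

1. *Loyal kernels are attached. All $\|e_k\|$ and $y_k-Y_k$ are negligible, and $Y_1,\dots,Y_m$ follow Lemma D.3 with negligible $\xi$.*
2. *Writing $v_k$ for the selected patch, every challenger satisfies*
$$w_j^+=w_j+\eta\,\mathbb E[\psi'(h)(1-Y_k)v_k]+\mathrm{neg}\cdot\psi'(\|w_j\|). \tag{D.6}$$
*In particular, if $b_j>a_j$ and $\|w_j\|\lesssim b_j$, then*
$$b_j^+=b_j+\eta\beta\psi'(b_j)(1-Y_0+\mathrm{neg}). \tag{D.7}$$
3. *If $q=1$ and all challengers have $b_j>a_j$, then $\rho^+\le(1+2\eta(1-\beta)\Delta+\mathrm{neg})\rho$.*
4. *If $q>1$, then $\max(\rho,\alpha)$ increases by at most $O^*(\alpha^q)(\Delta+\mathrm{neg})$. The exponent in this $O^*$ depends on the trajectory only through the bound $a_j\lesssim\alpha$ for challengers.*

*Proof.* For part 1, assume inductively that loyal kernels are attached, with $r_j\le r_j^0+1$ and $Y_l\le2$. Each term of $e_k$ is either $\sigma(h)u_j$ with $h\le2$, or comes from a challenger selecting a normal patch, in which case $h\le\rho$. So $\|e_k\|\lesssim\bar\rho$. A challenger that does not select a present $v_0$ has $b_j\le\rho$. Hence $|y_k-Y_k|\le C\bar\rho^2$ for all $k$.

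Equation (D.1) now has the form required by Lemma D.3. That lemma gives $Y_l\le1+\mathrm{neg}$, so $\omega$ is negligible.

For $q=1$, Lemma D.2 shows that the total increase of $r_j$ and $\theta_j$ is at most $H\cdot\mathrm{neg}=\mathrm{neg}$. For $q>1$, the steps with $a_j\le4\bar\rho$ contribute at most $H\alpha^{q-1}\,\mathrm{neg}=\mathrm{neg}$ in total. After any other step, $a_j^+>2\bar\rho\ge2\|u_j^+\|$, so $r_j^+,\theta_j^+\le1/2$. This proves part 1.

Part 2 follows from (C.1) and part 1. Selections with $h\le0$ contribute nothing.

For parts 3 and 4, fix an image. A kernel selecting its own direction $v_k$ receives the increment $-\eta\sigma(h)e_k$ in $u_j$. A challenger selecting a normal $v_k$ receives

$$-\eta\sigma'(h)\langle e_k,w_j\rangle v_k+\eta\zeta_j,\qquad\|\zeta_j\|\le(\Delta+\mathrm{neg})\,\psi'(a_j).$$

Let $\tilde u_j$ be $u_j$ plus its increment, with $\zeta_j$ omitted. For $k\ge1$, let $f_k$ be the part of $e_k$ contributed by challengers, and put $f_0=0$. These challengers satisfy $h\sigma'(h)=q\sigma(h)$, so

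$$\sum_j\langle u_j,\tilde u_j-u_j\rangle=-\eta\sum_k\langle e_k+(q-1)f_k,\,e_k\rangle .$$

Moreover,

$$\sum_j\|\tilde u_j-u_j\|^2\le\eta^2\sum_k\|e_k\|^2\Big(y_k+\sum_{\text{challengers}}\sigma'(a_j)^2\|w_j\|^2\Big)\le\eta\sum_k\|e_k\|^2 .$$

Here $y_k\le3$, and the inner sum is at most $Y_0+\rho^2\le3$ for $q=1$ and negligible for $q>1$. Completing the square gives

$$\sum_j\|\tilde u_j\|^2\le\rho^2+\eta(q-1)^2\sum_k\|f_k\|^2 .$$

Put $A^2=\sum_{\text{challengers}}\psi'(a_j)^2$, so that $\sum_k\|f_k\|^2\lesssim A^2$. Let $p$ be the fraction of images in which some challenger selects a normal patch. Averaging over images and using the triangle inequality,

$$\rho^+\le\sqrt{\rho^2+(q-1)^2O^*(A^2)}+\eta p(\Delta+\mathrm{neg})A .$$

In part 3 we have $A\le2\rho$ and $p\le1-\beta$. In part 4 we have $A\lesssim\alpha^q$, so $A^2/\alpha=\alpha^q\cdot\mathrm{neg}$. Both claims follow. ∎

*Proof of Theorem 2.* We first find a time $t_1$ at which $\Delta$ is negligible, the challengers are still negligible, and at least one of them still prefers $v_0$. We then show that $v_0$ is learned.

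**Stage 1 for $q=1$.** Put $g(p)=1+2\eta p$, so that $g(1)>g(\beta)>g(1-\beta)$. Choose $L$ with $1/\log g(1)<L<1/\log g(\beta)$, and set
$$t_1=\lceil L\log(1/\alpha)\rceil,\qquad\bar\rho=4\rho^0g(1-\beta)^{t_1}.$$
We claim that for $t\le t_1$, every challenger satisfies

$$a_j<b_j,\qquad\tfrac12\le\frac{b_j}{b_j^0\,g(\beta)^t}\le2,\qquad\text{and}\qquad\rho\le2\rho^0g(1-\beta)^t .$$

These bounds imply that the step is regular, that $Y_0$ is negligible, and that $\|w_j\|\lesssim b_j$. Lemma D.5 then gives

$$\begin{gathered}b_j^+=(g(\beta)+\mathrm{neg})\,b_j,\qquad\rho^+\le(g(1-\beta)+\mathrm{neg})\,\rho,\\ (a_j^+)_+\le g(1-\beta)(a_j)_++\mathrm{neg}\cdot b_j .\end{gathered}$$

Initially $1-a_j/b_j\gtrsim1$, and the accumulated relative errors are negligible. The claim follows by induction. At $t_1$, all challengers have $b_j\ge2\bar\rho$, because $(g(1-\beta)/g(\beta))^{t_1}$ is negligible.

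Choose constants $\epsilon>0$ and $L'<L$ with $L'\log g(1-2\epsilon)>1$. While $Y_l\le\epsilon$, the responses of its loyal kernels grow by a factor of at least $g(1-2\epsilon)$ per step. So $Y_l>\epsilon$ by step $L'\log(1/\alpha)$. From then on, Lemma D.3 applies with $\kappa\ge\eta\epsilon/2$. Hence $\Delta$ is negligible at $t_1$.

**Stage 1 for $q>1$.** Let $T=\tau(\alpha\sqrt{2\gamma\log m})$. The hypotheses give $\gamma^\chi-1>(1-2\beta)_+$. For a sufficiently small constant $\epsilon>0$, w.h.p.:

- (i) every $G_l$ has a loyal kernel with $\tau(a_j^0)\le(1+\epsilon)T$;
- (ii) every challenger has $\tau(b_j^0)\ge(1-\epsilon)T$ and $\tau(a_j^0)\ge(1+3\epsilon)T$;
- (iii) some challenger $j^*$ has $\tau(b_{j^*}^0)\le(1+\epsilon)T$ and $\tau(a_{j^*}^0)\ge(\gamma^\chi-\epsilon)T$.

To prove (i) and (iii), put $\gamma'=\gamma(1+\epsilon)^{-1/\chi}\in(1,\gamma)$. With probability $m^{-\gamma'-o(1)}$, a prescribed coordinate of a kernel is positive with level above $\gamma'$, while its other $m$ relevant coordinates have level below any given constant exceeding 1. The total failure probability is at most $(m+1)\exp(-m^{\gamma-\gamma'-o(1)})$.

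The first half of (ii) is a union bound. A violation of the second half requires both $b_j^0$ and a normal coordinate to have level above $\gamma''=\gamma(1+3\epsilon)^{-1/\chi}$. The expected number of such kernels is at most $m^{\gamma+1-2\gamma''}$. This tends to zero for small $\epsilon$, because $\gamma>1$.

Set $t_1=\lfloor(1+2\epsilon)T\rfloor$. Assume inductively that $\rho$ and the challengers' norms are $O^*(\alpha)$. The steps are then regular, and the error in (D.6) is $\alpha^q\cdot\mathrm{neg}$. Up to negligible errors, a challenger's $a_j$ moves at a rate in $[0,1]$, and its $b_j$ at a rate in $[0,\beta]$.

By (ii), (C.2) and $\beta<1$, both clocks stay above $\epsilon T/2$ until $t_1$. Hence $a_j,b_j=O(\alpha\sqrt{\log m})$. By (D.6) and Lemma D.5(4), the challengers' norms and $\max(\rho,\alpha)$ grow by $O^*(\alpha^q)$ per step, with an exponent independent of the inductive bound. This closes the induction. Let $\bar\rho$ be twice the resulting bound on $\max(\rho,\alpha)$.

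While $b_{j^*}>a_{j^*}$, these two responses move at rates $\beta+\mathrm{neg}$ and at most $1-\beta+\mathrm{neg}$, respectively. Thus, for $t\le t_1$ and small $\epsilon$,

$$\tau(a_{j^*})-\tau(b_{j^*})\ge\big[\gamma^\chi-1-2\epsilon-(1+2\epsilon)(1-2\beta)_+-\mathrm{neg}\big]T\ge\epsilon T .$$

So $j^*$ is not overtaken, and $b_{j^*}-a_{j^*}\gtrsim\alpha$ at $t_1$.

While $Y_l\le\epsilon/4$, the kernel in (i) moves at rate at least $1-\epsilon/3$ until its response reaches $\sqrt\alpha$. This takes at most $(1+\frac32\epsilon)T$ steps. By the growth bound, $Y_l$ exceeds $\epsilon/4$ within another $O^*(\alpha^{(1-q)/2})=\mathrm{neg}\cdot T$ steps. At least $\epsilon T/3$ steps with $\kappa\gtrsim1$ remain, so $\Delta$ is negligible at $t_1$.

**Stage 2.** For $q=1$, let $j^*$ be any challenger. Let $t_2$ be the first step with $Y_0\ge1-1/\Lambda$. We show by induction that all steps up to $\min(t_2,H)$ are regular.

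By Lemma D.3, $\Delta$ stays negligible. Parts 3 and 4 of Lemma D.5 then show that $\rho$, or $\max(\rho,\alpha)$ when $q>1$, grows by a total factor $1+\mathrm{neg}$. Hence $\rho\le\bar\rho$.

Call a challenger *large* if $b_j\ge2\bar\rho$. Large challengers satisfy (D.7), so their $b_j$ increase before $t_2$. For $q=1$, all challengers are large. For $q>1$, any other challenger has $h\le2\bar\rho$, and (C.1) gives $|b_j^+-b_j|\lesssim\alpha^q$. Its $b_j$ therefore stays above $-O^*(\alpha)$, and its contribution to $Y_0$ is negligible both before and after the step.

Applying Lemma D.3 to the large challengers, with step $\eta\beta$, gives $Y_0^+\le1+\mathrm{neg}$. This proves regularity.

Equation (D.7) applies to $j^*$ throughout. This needs checking only for $q>1$, while $j^*$ is not large. In that period $\|w_{j^*}\|\lesssim\alpha\lesssim b_{j^*}$. Since $\Delta$ is negligible, (D.6) shows that its normal coordinates move by $\alpha\cdot\mathrm{neg}$ in total, while $b_{j^*}$ increases. Its lead is thus preserved.

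Before $t_2$ we therefore have
$$b_{j^*}^+\ge b_{j^*}+\frac{\eta\beta}{2\Lambda}\psi'(b_{j^*}).$$
The growth bound gives $t_2\lesssim\alpha^{1-q}+\log(1/\alpha)$ with an exponent independent of $H$, so we may choose $H$ larger than this bound.

At step $t_2$ we have $|1-Y_0|\le1/\Lambda$, while $\Delta$, $\|e_k\|$ and $y_k-Y_k$ are negligible. Blank patches are reconstructed as zero. Hence $\|\phi(z;w^{t_2})-z\|\le2/\Lambda$ for every training image. ∎
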